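# COMPARING DIFFERENTIABLE RULE LEARNING MODELS AT ALL THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rule learning models for knowledge graphs, such as DRUM, score a fact by a weighted count of rule matches and predict it when the score exceeds a threshold. Recent work has shown how to extract a faithful program from a DRUM model once this threshold is fixed. In this paper, we ask whether one can verify that a model makes every prediction of another, on all datasets and at all thresholds. This is an instance of bag containment for unions of conjunctive queries, which is undecidable in general. We show that it is decidable for DRUM. For each signature and depth, a single finite set of trees contains a counterexample for every pair of models that has one. Our bound on the size of these trees is optimal up to a constant factor in the exponent. We then show that the problem is PSPACE-complete, coNP-complete for each fixed depth of at least four, and tractable up to depth three. In contrast, comparing two models at one given threshold is coNEXP-complete, and comparing their scores summed over all answers is undecidable.

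## 1 INTRODUCTION

Differentiable rule learning models such as NEURAL-LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) complete a knowledge graph by assigning scores to candidate facts. Tena Cucala et al. (2022) asked when the rules extracted from such a model are *faithful*, that is, when they derive exactly the facts scoring above a threshold $\beta$. Wang et al. (2024) showed that a DRUM score is a weighted count of the matches of chain-shaped rules. They used this to extract a faithful program, with inequalities, for any given $\beta$.

The threshold, however, is chosen after training and may be changed later. Suppose that a model $\mathcal M$ is to be replaced by a model $\mathcal M'$. We would like to know that no prediction will be lost, whichever dataset and threshold are used. We then say that $\mathcal M'$ *dominates* $\mathcal M$. Equivalently, at every threshold, the faithful program of $\mathcal M$ is sound for $\mathcal M'$. Rule extraction does not settle this question, since there are infinitely many thresholds and the programs grow with $\beta$.

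Nor is it enough to compare rule weights. For example, let $\mathcal M$ give weight $1$ to the rule

$$\text{similar}(x,y)\leftarrow \text{likes}(x,z)\wedge\text{likes}(y,z),$$

and let $\mathcal M'$ give weight $1/2$ to $\text{similar}(x,x)\leftarrow\top$ and to

$$\text{similar}(x,y)\leftarrow \text{likes}(x,z_1)\wedge\text{likes}(z_2,z_1)\wedge\text{likes}(z_2,z_3)\wedge\text{likes}(y,z_3).$$

The models share no rule, yet $\mathcal M'$ dominates $\mathcal M$. The reason is that DRUM admits inverse atoms, so a match can move back and forth along the same fact.

In database terms, dominance is containment under bag semantics (Chaudhuri & Vardi, 1993) for unions of chain queries with inverses. Bag containment of unions of conjunctive queries is undecidable, because such unions can evaluate polynomials (Ioannidis & Ramakrishnan, 1995). Two recent preprints report undecidability even for single conjunctive queries (arXiv:2612.24918; arXiv:2612.33121). The positive results known to us concern single queries. They restrict projections or joins (Afrati et al., 2010; Konstantinidis et al., 2026), or they apply entropy arguments to queries of restricted shape (Kopparty & Rossman, 2011; Abo Khamis et al., 2020). The last of these covers containment in one chain, but not in a union of chains. Kwiecień et al. (2022) decide the related problem of bag determinacy for chains without inverses or unions. For neural models, Schönherr et al. (2026) decide subsumption of connected homomorphism networks with sum aggregation on databases of bounded degree.

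DRUM models can also evaluate polynomials in the degrees of a constant, so one might expect dominance to be undecidable. Our main result is that it is decidable, with no restriction on the data. In fact, the match counts in any dataset are a sum of match counts in trees drawn from a fixed finite set.

In Section 2, we introduce our notation. In Section 3, we show that counterexamples to dominance can be very large. In Section 4, we construct the finite test set. In Section 5, we determine the complexity of dominance and give an explicit criterion for depths two and three, which are the depths used by Wang et al. (2024). In Section 6, we show that fixing the threshold makes the comparison coNEXP-complete, and that summing scores over answers makes it undecidable. Proofs are given in Appendix A.

## 2 BACKGROUND

**Datasets and Walks.** We consider binary predicates $R_1,\dots,R_\delta$. A *dataset* $\mathcal D$ is a finite set of facts $R_k(u,v)$, and its *constants* are those occurring in its facts. The *letters* are the symbols $R_k$ and $R_k^-$, with $(R_k^-)^-=R_k$. For a word $w=a_1\cdots a_\ell$, we let $w^-=a_\ell^-\cdots a_1^-$. The empty word is written $1$.

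A fact $R_k(u,v)$ provides two *steps*, $(u,R_k,v)$ and $(v,R_k^-,u)$, each the *reverse* of the other. If $(u,a,v)$ is a step, then $v$ is an *$a$-successor* of $u$, and $u$ is an *$a$-predecessor* of $v$. A *walk* is a sequence of consecutive steps, and its *label* is the word formed by their letters. There is one empty walk at each constant. We write $w^{\mathcal D}(s,t)$ for the number of walks from $s$ to $t$ labelled $w$. This is the number of matches of the chain-shaped rule body described by $w$.

**Path Polynomials.** A *path polynomial* is a finite linear combination $p=\sum_w p[w]\,w$ of words, multiplied by concatenation. Its *degree* is the greatest length of a word with non-zero coefficient. We define the matrix $p^{\mathcal D}=\sum_w p[w]\,w^{\mathcal D}$, so that $(pp')^{\mathcal D}=p^{\mathcal D}p'^{\mathcal D}$.

We call $p$ *valid* if $p^{\mathcal D}(s,t)\ge0$ for every dataset $\mathcal D$ and all constants $s,t$ of $\mathcal D$. Words are valid, as are sums and products of valid polynomials.

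**The DRUM Model.** A DRUM model $\mathcal M$ of rank $N$ and depth $L$ has a threshold $\beta$ and, for each predicate $R_h$, a tensor $\mathbf a^h\in[0,1]^{N\times L\times(2\delta+1)}$. This tensor defines the polynomial

$$p_{\mathcal M,h}=\sum_{i=1}^N\prod_{j=1}^L\Big(\mathbf a^h(i,j,2\delta+1)+\sum_{k=1}^{\delta}\big(\mathbf a^h(i,j,k)\,R_k+\mathbf a^h(i,j,\delta+k)\,R_k^-\big)\Big).\tag{1}$$

The *score* of $R_h(s,t)$ on $\mathcal D$ is $p_{\mathcal M,h}^{\mathcal D}(s,t)$, and $T_{\mathcal M}(\mathcal D)$ is the set of facts scoring above $\beta$. The coefficients of (1) are the rule weights $\varphi_{\mathcal M}$ of Wang et al. (2024, Lemma 1).

In decision problems, tensors are listed explicitly and numbers are rationals in binary. By appending factors equal to $1$, we assume that the models being compared have a common depth $L\ge2$.

**Relations between Models.** Model $\mathcal M$ is *contained* in $\mathcal M'$ if $T_{\mathcal M}(\mathcal D)\subseteq T_{\mathcal M'}(\mathcal D)$ for all $\mathcal D$. Model $\mathcal M'$ *dominates* $\mathcal M$ if containment holds whenever both thresholds are set to the same value. This is the case if and only if $p_{\mathcal M',h}-p_{\mathcal M,h}$ is valid for each $h$.

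Conversely, any two explicitly listed polynomials with non-negative rational coefficients can be turned into DRUM models in polynomial time. We multiply both by a constant $c>0$ that makes all coefficients at most $1$. We then use one summand of (1) per word, and the same tensor for every $h$. Validity of an explicitly listed rational polynomial of degree at most $L$ therefore reduces to dominance at depth $L$.

## 3 ANALYSING DOMINANCE BETWEEN DRUM MODELS

Without inverse letters, a polynomial is valid exactly when its coefficients are non-negative, since evaluating it on a directed path isolates one coefficient. With inverses, there are valid polynomials that have negative coefficients. The following lemma provides a family of them, and it accounts for the example in Section 1. We write $\mathbf e_v$ for the unit row vector of a constant $v$.

**Lemma 1.** *Let $X=w_1w_1^-+\dots+w_kw_k^-$ for words $w_1,\dots,w_k$. Then $(1-X)^2$ is valid. Its entry at $(v,v)$ on $\mathcal D$ is zero if and only if row $v$ of $X^{\mathcal D}$ is $\mathbf e_v$.*

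Such polynomials act as penalties, which vanish only where the data has a prescribed shape. They can also be applied at a distance. If $z$ is valid and $w$ is a word, then

$$(w\,z\,w^-)^{\mathcal D}(s,s)\ \ge\ w^{\mathcal D}(s,v)^2\cdot z^{\mathcal D}(v,v)\quad\text{for every constant } v.\tag{2}$$

By combining penalties, we can force every counterexample to be large.

**Proposition 1.** *For all $\delta\ge3$ and $n\ge1$, there is a polynomial of degree at most $6n+2$ that is not valid, but has no negative entry on any dataset with fewer than $(\delta-1)^{n^2}$ constants.*

In particular, dominance cannot be tested on the bodies of the models' chain rules, as containment under set semantics can.

## 4 A FINITE TEST SET FOR DRUM

Fix $\delta$ and $L\ge2$. The *profile* of a dataset $\mathcal D$ with distinguished constants $s$ and $t$ is

$$q(\mathcal D,s,t)=\sum_{|w|\le L}w^{\mathcal D}(s,t)\,w .$$

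In computations with profiles, we discard all words longer than $L$. Every score at depth $L$ is a linear function of the profile. Hence, if the profile of a counterexample is a sum of other profiles, one of these also gives a counterexample. We describe two ways of obtaining such sums.

The first is the standard passage to the universal cover (see, e.g., Angluin, 1980). A *tree* is a non-empty dataset whose undirected multigraph, with one edge per fact, is a tree. For a tree $\mathcal T$, we call $(\mathcal T,s,t)$ a *trim tree* if every fact is used by some walk of length at most $L$ from $s$ to $t$.

**Lemma 2.** *Every profile is a finite, possibly empty, sum of profiles of trim trees.*

Trim trees have bounded height but unbounded degree, and the second decomposition deals with the degree. Root a trim tree $(\mathcal T,s,t)$ at $s$. A *branch* at $v$ is the subtree rooted at a child of $v$, provided that it does not contain $t$. An *excursion* into this branch is a walk of length at least two from $v$ to $v$ whose intermediate constants all lie in the branch. For a set $F$ of branches at $v$, let $e_F$ be the sum of the labels of all excursions of length at most $L$ into members of $F$.

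**Lemma 3.** *Let $F$ and $F'$ be disjoint non-empty sets of branches at the same constant of a trim tree $(\mathcal T,s,t)$. If $e_F=e_{F'}$, then $q(\mathcal T,s,t)$ is the sum of two non-zero profiles.*

Intuitively, a walk that starts an excursion chooses between $F$ and $F'$. We move this choice to the end of the excursion. To do so, we delete $F'$, make two copies of the tree outside $F$, and attach $F$ to both. The walks are now distributed over the two copies of $t$.

For instance, let $L=4$ and $X=RR^-$, and consider the tree $\{R(s,c),R(s,c')\}$ with $t=s$. Its profile is

$$1+2X+4X^2=(1+X+2X^2)+(X+2X^2).$$

The two summands are the profiles of $\{R(s_0,c),R(s_1,c)\}$ at $(s_0,s_0)$ and at $(s_0,s_1)$. Butler (2010) uses a similar exchange of the duplicated side to construct cospectral graphs.

At a constant of sufficiently high degree, two sets of branches must have the same excursions. This is the pigeonhole argument behind the integer Carathéodory bound of Eisenbrand & Shmonin (2006). Let

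$$\Delta=L^2(2\delta+1)^{2L},$$

and call a trim tree *basic* if each constant occurs in at most $\Delta$ facts. A basic tree has at most $(\Delta+1)^L=(2\delta)^{O(L^2)}$ constants, so there are finitely many up to isomorphism.

**Theorem 1.** *Every profile is a finite, possibly empty, sum of profiles of basic trees. Consequently, for models of depth $L$, $\mathcal M'$ dominates $\mathcal M$ if and only if $p_{\mathcal M,h}^{\mathcal T}(s,t)\le p_{\mathcal M',h}^{\mathcal T}(s,t)$ for each $h$ and each basic tree $(\mathcal T,s,t)$.*

The test set is independent of the ranks and parameters of the models. By Proposition 1, for $\delta\ge3$ and $L\ge8$, every such test set contains a dataset with $\delta^{\Omega(L^2)}$ constants. Our size bound is therefore optimal up to a constant factor in the exponent.

Theorem 1 also shows that the profiles generate a polyhedral cone. By duality, finitely many valid polynomials yield all valid polynomials of degree at most $L$ as non-negative combinations. Furthermore, the least $c\ge0$ such that the scores of $\mathcal M$ never exceed $c$ times those of $\mathcal M'$ can be computed from the basic trees, whenever it exists.

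## 5 DECIDING DOMINANCE

### 5.1 MODELS OF ARBITRARY DEPTH

Basic trees are large, but we do not need to store them. For $p=p_{\mathcal M',h}-p_{\mathcal M,h}$, Equation (1) yields matrices $\rho(a)$ and vectors $\lambda,\mu$ of polynomial size such that

$$p[a_1\cdots a_\ell]=\lambda\,\rho(a_1)\cdots\rho(a_\ell)\,\mu .$$

Algorithm 1 guesses a tree depth-first, in the manner of the procedures of Ladner (1977) for modal logic. It summarises each subtree by two matrices. The first accounts for walks from the root of the subtree to itself, and the second for walks from this root to a marked constant. We report a counterexample if $\text{Explore}(0)$ returns a pair $(C,P)$ with $\lambda P\mu<0$.

---

**Algorithm 1:** Explore($j$).

**Input:** The depth $j$ of the current constant.
**Output:** Two matrices summarising a guessed subtree with a marked constant.

1. **guess** $k\in\{0,\dots,\Delta\}$, with $k\ge1$ if $j=0$, and $k=0$ if $j=L$;
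2. **guess** $i^*\in\{0,\dots,k\}$; $\ S:=0$; $\ B:=I$;
3. **foreach** $i\in\{1,\dots,k\}$ **do**
4. &emsp; **guess** a letter $a$; $\ (C',P'):=\text{Explore}(j+1)$;
5. &emsp; $S:=S+\rho(a)\,C'\rho(a^-)$;
6. &emsp; **if** $i=i^*$ **then** $B:=\rho(a)P'$;
7. $C:=I+S+\dots+S^L$;
8. **return** $(C,CB)$;

---

For the matching lower bound, we use the penalties of Section 3 to describe a winning strategy for a quantified Boolean formula.

**Theorem 2.** *Dominance between DRUM models is PSPACE-complete. Hardness holds for three predicates.*

The polynomials in the reduction are listed explicitly and have small integer coefficients. Hence, bag containment over datasets is also PSPACE-complete for unions of chain queries with inverses, where both endpoints are free and the empty chain $x=y$ is allowed.

### 5.2 MODELS OF FIXED DEPTH

Models used in practice are shallow. Up to depth three, dominance can be read off the rule weights, provided that a loss on a short rule may be offset by a gain on a longer one.

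**Theorem 3.** *A polynomial $p$ of degree at most three is valid if and only if $p[w]\ge0$ for each word $w$ of length two or three and, for each letter $a$,*

$$p[1]+p[aa^-]\ge0\qquad\text{and}\qquad p[a]+p[aa^-a]\ge0 .\tag{3}$$

*Dominance is thus decidable in polynomial time for $L\le3$. It is coNP-complete for each fixed $L\ge4$, and decidable in polynomial time if both $L$ and $\delta$ are fixed.*

## 6 OTHER WAYS OF COMPARING MODELS

It may seem easier to compare models at just one threshold. However, a profile can exceed a threshold while none of its summands does, so trees no longer suffice. Indeed, a threshold can fix the number of successors of a constant and thereby force them to form a torus. Cardinality restrictions have the same effect in description logics (Tobies, 2000).

**Theorem 4.** *Containment between DRUM models is coNEXP-complete. Hardness holds for models with the same threshold.*

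Thus, unless PSPACE $=$ NEXP, checking one threshold is harder than checking all of them.

We may also compare the total score that two models assign to the answers of a query $R_h(s,?)$. Lemma 3 does not help here, since the sum over answers merges the two copies of $t$. In this case, the ability of DRUM to evaluate polynomials does lead to undecidability.

**Theorem 5.** *There exist $\delta$ and $L$ such that the following are both undecidable for DRUM models $\mathcal M,\mathcal M'$ of depth $L$ over $\delta$ predicates:*

1. *whether $\sum_t p_{\mathcal M,h}^{\mathcal D}(s,t)\le\sum_t p_{\mathcal M',h}^{\mathcal D}(s,t)$ for all $h$, $\mathcal D$ and $s$;*
2. *whether $\sum_{s,t}p_{\mathcal M,h}^{\mathcal D}(s,t)\le\sum_{s,t}p_{\mathcal M',h}^{\mathcal D}(s,t)$ for all $h$ and $\mathcal D$.*

For the same $\delta$ and $L$, dominance is decidable in polynomial time. In database terms, bag containment for unions of chain queries with inverses is decidable when both endpoints are free, and undecidable when one or neither is.

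## 7 LIMITATIONS AND FUTURE WORK

Our results are theoretical, and we have not evaluated them on trained models. The criterion in Theorem 3 is easy to implement, but enumerating the basic trees is infeasible. An explicit list of generating inequalities for depths four and five would therefore be useful. Our method also relies on scores being linear in the match counts, so it does not cover the variants SMDRUM and MMDRUM of Wang et al. (2024). Finally, we leave open whether one can decide that the scores of one model never exceed those of another by more than a given additive margin.

## A PROOFS

We omit the superscript $\mathcal D$ when the dataset is clear.

**Proof of Lemma 1.** The matrix of $w_i^-$ is the transpose of that of $w_i$. Hence $X$ is symmetric with non-negative integer entries. The entry of $(1-X)^2$ at $(v,v)$ is then the squared norm of row $v$ of $I-X$. It is non-negative, and it is zero exactly when row $v$ of $X$ is $\mathbf e_v$.

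For $u\ne v$, the entry at $(u,v)$ is

$$X^2(u,v)-2X(u,v)\ \ge\ X(u,v)\,\big(X(u,u)+X(v,v)-2\big).$$

If $X(u,v)>0$, then for some $i$ there are walks labelled $w_i$ starting at $u$ and at $v$. Following these walks and retracing them shows that $X(u,u)\ge1$ and $X(v,v)\ge1$. The right-hand side is therefore always non-negative. $\square$

**Proof of Proposition 1.** Fix a predicate $a$. Let $U$ be the set of the $(\delta-1)^n$ words of length $n$ over the other predicates, without inverses. For $u\in U$, let $Y_u=uu^-$ and $X_u=aY_ua^-=(au)(au)^-$. Define

$$\theta=\sum_{u\in U}(1-X_u)^2+\sum_{u\ne u'}aY_uY_{u'}a^-,\qquad p=\sum_{j=0}^{n-1}a^j\,\theta\,(a^-)^j-1 .$$

The degree of $p$ is at most $2(n-1)+4(n+1)=6n+2$.

**(Invalidity)** Take a complete $|U|$-ary tree of height $n$ with root $s$, with $a$-facts directed away from the root. Index the children of each inner node by $U$. Attach to each child with index $u$ a fresh path labelled $u$.

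At a child $c$, the row of $Y_u$ is $\mathbf e_c$ if $c$ has index $u$, and zero otherwise. Hence, at each inner node $v$, the row of $X_u$ is $\mathbf e_v$, and the row of $aY_uY_{u'}a^-$ is zero for $u\ne u'$. The row of $\theta$ at $v$ is thus zero, and $p(s,s)=-1$.

**(Size)** Suppose that $p(s,t)<0$ on some dataset. By Lemma 1, $p+1$ is a sum of valid polynomials with integer coefficients. Thus $s=t$, and every summand vanishes at $(s,s)$. Let $V_j$ be the set of constants reached from $s$ by a walk labelled $a^j$. For $j<n$ and $v\in V_j$, Inequality (2) gives $\theta(v,v)=0$.

By Lemma 1, row $v$ of each $X_u$ is $\mathbf e_v$. Since $X_u(v,v)=1$, some $a$-successor $c_u$ of $v$ starts a walk labelled $u$. This constant has no $a$-predecessor $v'\neq v$, as otherwise $X_u(v,v')\ge1$. Moreover, $c_u\ne c_{u'}$ for $u\ne u'$, as otherwise $(aY_uY_{u'}a^-)(v,v)\ge1$. It follows that $|V_{j+1}|\ge|U|\,|V_j|$, and so $|V_n|\ge(\delta-1)^{n^2}$. $\square$

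**Proof of Lemma 2.** Consider $(\mathcal D,s,t)$. Call a walk *reduced* if no step is immediately followed by its reverse. Let $\mathcal U$ be the tree whose constants are the reduced walks of length at most $L$ starting at $s$. For each extension of such a walk $\pi$ by an $a$-step to another such walk $\pi'$, it contains the fact providing the step $(\pi,a,\pi')$. Let $o$ be the empty walk at $s$.

If $\pi$ has length less than $L$ and ends at $v$, then the $a$-steps leaving $\pi$ in $\mathcal U$ correspond bijectively to the $a$-steps leaving $v$ in $\mathcal D$. The step to the parent of $\pi$ corresponds to the reverse of the last step of $\pi$, and the other steps correspond to extensions. Therefore, walks of length at most $L$ from $o$ correspond bijectively to those from $s$, with the same labels. This gives

$$q(\mathcal D,s,t)=\sum_{\pi\text{ ends at }t}q(\mathcal U,o,\pi).$$

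Discard the zero summands. In each remaining summand, keep only the facts used by walks of length at most $L$ from $o$ to $\pi$. These facts form a connected set. This set is non-empty even if $\pi=o$, because $s$ occurs in a fact and $L\ge2$. We obtain a trim tree with the same profile. $\square$

**Proof of Lemma 3.** Let $v$ be the constant at which the branches are attached, and let $e=e_F=e_{F'}$. Let $\mathcal K$ be the graph that remains after removing the branches in $F\cup F'$ and the facts joining them to $v$. It contains $s$, $t$ and $v$, although it may have no facts. For vertices $u,u'$ of $\mathcal K$, let $\kappa(u,u')$ be the sum of the labels of all walks of length at most $L$ from $u$ to $u'$ in $\mathcal K$. Discarding words longer than $L$, define

$$x_0=\kappa(s,t),\qquad x_k=\kappa(s,v)\,e\,\big(\kappa(v,v)\,e\big)^{k-1}\kappa(v,t)\quad\text{for }k\ge1 .$$

Only finitely many $x_k$ are non-zero. Every walk from $s$ to $t$ in $\mathcal T$ decomposes uniquely into walks in $\mathcal K$ separated by excursions into $F\cup F'$. Since $e_{F\cup F'}=2e$,

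$$q(\mathcal T,s,t)=x_0+\sum_{k\ge1}2^kx_k .\tag{4}$$

Let $\mathcal G$ consist of two disjoint copies $\mathcal K_0,\mathcal K_1$ of $\mathcal K$ and one copy of each branch in $F$. We write $u_i$ for the copy of $u$ in $\mathcal K_i$. Whenever the root $c$ of a branch in $F$ is joined to $v$ by a step $(v,a,c)$, we add facts providing both $(v_0,a,c)$ and $(v_1,a,c)$. Then $\mathcal G$ is connected and has a fact, so $s_0$, $t_0$ and $t_1$ are among its constants.

For all $i,j\in\{0,1\}$, consider the walks that leave $v_i$ into a branch and first exit it at $v_j$. They correspond bijectively, with the same labels, to the excursions into $F$. Now consider a walk from $s_0$ to $t_j$ that enters the branches exactly $k\ge1$ times. Each of its first $k-1$ exits may lead to either copy, and its last exit must lead to $\mathcal K_j$. A walk from $s_0$ that never enters a branch stays in $\mathcal K_0$. Hence

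$$q(\mathcal G,s_0,t_0)=x_0+\sum_{k\ge1}2^{k-1}x_k,\qquad q(\mathcal G,s_0,t_1)=\sum_{k\ge1}2^{k-1}x_k .$$

By (4), these profiles add up to $q(\mathcal T,s,t)$. Since the tree is trim, some walk of length at most $L$ from $s$ to $t$ enters a branch in $F$. Thus $x_k\neq0$ for some $k\ge1$, and both profiles are non-zero. $\square$

**Proof of Theorem 1.**

**(Auxiliary Claim)** We show that Lemma 3 applies to every trim tree that is not basic. Let $m=L(2\delta+1)^L\ge18$, so that $\Delta=m^2$. Let $v$ have maximum degree $d$ in the tree, so $d>m^2\ge324$. Apart from its parent and at most one child, every neighbour of $v$ is the root of a branch at $v$. There are thus at least $2^{d-2}$ sets of branches at $v$.

For any such set $F$, each coefficient of $e_F$ counts walks from $v$ to $v$ with a given label of length at most $L$. It is at most $d^{L-1}$, and so takes one of at most $d^L$ values. There are at most $(2\delta+1)^L$ words of length at most $L$, which leaves at most $d^m$ possibilities for $e_F$. Since $d>324$,

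$$m\log_2d<\sqrt d\,\log_2d<d-2 .$$

Hence $e_F=e_{F'}$ for two different sets $F$ and $F'$. Removing their common members preserves this equality and leaves disjoint sets that are not both empty. Every branch admits an excursion of length two, so $e_F=0$ only if $F$ is empty. Both sets are therefore non-empty.

**(Decomposition)** The *mass* of a profile is the sum of its coefficients, which is a natural number. We proceed by induction on the mass. A profile of mass zero is the empty sum. By Lemma 2, any other profile $q$ is a sum of profiles of trim trees, each with mass at most that of $q$. If one of these trees is not basic, the claim expresses its profile as a sum of two non-zero profiles. Both have mass strictly smaller than that of $q$, so the induction hypothesis applies to them.

**(Dominance)** The value of $p_{\mathcal M',h}-p_{\mathcal M,h}$ at $(\mathcal D,s,t)$ is a linear function of the profile. If it is non-negative on all basic trees, then it is non-negative on all sums of their profiles. The converse is immediate. $\square$

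**Proof of Theorem 2.**

**(Membership)** Multiply all tensor entries of both models by a common denominator. This multiplies all polynomials (1) by the same positive number, so we may work with integers. Fix $h$ and let $p=p_{\mathcal M',h}-p_{\mathcal M,h}$.

Consider a summand $\prod_{j=1}^L(c_j+\sum_ac_{j,a}\,a)$ of (1). Over the indices $0,\dots,L$, let $\lambda$ be the unit vector at $0$, let $\mu(j)=c_{j+1}\cdots c_L$, and let

$$\rho(a)(i,j)=c_{i+1}\cdots c_{j-1}\,c_{j,a}\quad\text{for }i<j,$$

with all other entries zero. Extend $\rho$ multiplicatively to words. Then $\lambda\rho(w)\mu$ is the coefficient of $w$ in the summand, and $\rho(w)=0$ if $|w|>L$. We take the direct sum over the summands of both models, negating $\mu$ for those of $\mathcal M$. This gives $p[w]=\lambda\rho(w)\mu$ for all $w$.

A call of Algorithm 1 guesses a subtree whose root $v$ has $k$ children. Its marked constant is $v$ if $i^*=0$, and otherwise it is the marked constant of the $i^*$-th child's subtree. We claim that the first output is the sum of $\rho(w)$ over the labels $w$ of all walks from $v$ to $v$ in the subtree, and that the second is the corresponding sum for walks from $v$ to the marked constant.

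Both claims follow by induction on the height. The matrix $S$ accounts for the walks that step to a child, stay in its subtree, and step back. A walk from $v$ to $v$ is a unique concatenation of such walks, and $S^l=0$ for $l>L$; this gives $C$. If $i^*\neq0$, a walk to the marked constant splits uniquely at its last visit to $v$; this gives $CB$. If $i^*=0$, then $CB=C$.

Thus $\text{Explore}(0)$ returns $(C,P)$ with $\lambda P\mu=p^{\mathcal T}(s,t)$, where $\mathcal T$ is the guessed tree, $s$ is its root and $t$ is its marked constant. Every basic tree can be guessed. By Theorem 1, dominance fails if and only if some run, for some $h$, yields a negative value.

The recursion has depth at most $L+1$. Each call stores a constant number of matrices and of counters bounded by $\Delta$. Each matrix is a sum of $\rho(w)$ over at most $(\Delta+2)^L$ walks of length at most $L$, so its entries have polynomially many bits. The procedure runs in nondeterministic polynomial space, and Savitch's theorem gives membership in PSPACE.

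**(Hardness)** Consider a formula $Q_1x_1\cdots Q_nx_n\,\phi$, where $n\ge1$ and $\phi$ is a conjunction of non-tautological clauses. We use predicates $a,b_0,b_1$. Let $Y_i=b_ib_i^-$ and $X_i=aY_ia^-$, and define

$$\theta_j=\begin{cases}(1-X_0-X_1)^2&\text{if }Q_j=\exists,\\(1-X_0)^2+(1-X_1)^2&\text{if }Q_j=\forall.\end{cases}$$

For a clause $C$, let $w_C=ay_1ay_2\cdots ay_n$. Here $y_j$ is $Y_0$ if $x_j\in C$, is $Y_1$ if $\neg x_j\in C$, and is empty otherwise. We show that the formula is true if and only if the following polynomial is not valid:

$$p=\sum_{j=1}^na^{j-1}\theta_j(a^-)^{j-1}+\sum_Cw_Cw_C^--1 .$$

Suppose that the formula is true. Take the tree of a winning existential strategy, with root $s$ and $a$-facts directed away from $s$. Give a fresh $b_i$-successor to each node that assigns the value $i$ to its variable. The matrices $Y_i$ and $X_i$ are then diagonal, and $X_i(v,v)$ is the number of children of $v$ with value $i$. Hence $\theta_j$ has zero rows at the nodes of depth $j-1$. No play falsifies a clause, so row $s$ of each $w_C$ is zero. Thus $p(s,s)=-1$.

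Conversely, suppose that $p(s,t)<0$ on some dataset. By Lemma 1, $p+1$ is a sum of valid integer polynomials, so $s=t$ and every summand vanishes at $(s,s)$. Let $v$ be reached from $s$ by $a^{j-1}$. By (2), $\theta_j(v,v)=0$. By Lemma 1, $v$ then has an $a$-successor $u$ with $Y_i(u,u)\ge1$, for some $i$ if $Q_j=\exists$, and for each $i$ if $Q_j=\forall$.

The existential player can therefore maintain a walk $s=v_0,v_1,\dots,v_n$ along $a$-facts such that $Y_i(v_j,v_j)\ge1$ for the value $i$ given to $x_j$. If the resulting assignment falsified a clause $C$, we would have $w_C(s,v_n)\ge1$, and so $(w_Cw_C^-)(s,s)\ge1$. This is impossible, so the strategy is winning. Hardness follows because PSPACE is closed under complement. $\square$

**Proof of Theorem 3.**

**(Degree Three)** For a word $w$ of length two or three, take a path of distinct constants labelled $w$. This path is the only walk of length at most three from its first constant to its last, so $p$ takes the value $p[w]$ there. On a single fact providing a step $(s,a,t)$ with $s\ne t$, the values of $p$ at $(s,s)$ and $(s,t)$ are the two sums in (3). The conditions are thus necessary.

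For sufficiency, Lemma 2 allows us to consider only trees. If $s=t$, the profile is $1+aa^-+q'$ for some letter $a$. If $s$ and $t$ are adjacent, it is $a+aa^-a+q'$ for some $a$. Otherwise, it is just $q'$. In each case, $q'$ is a non-negative combination of words of length two or three, so the conditions give $p(s,t)\ge0$. For $L\le3$, all coefficients of (1) are computable in polynomial time.

**(Fixed Depth)** For fixed $L$, basic trees have size polynomial in $\delta$, which gives membership in coNP. If $\delta$ is also fixed, there are constantly many basic trees, and we evaluate the models on all of them.

**(Hardness)** Let $(V,E)$ be a simple graph with $n$ vertices, and let $k\ge1$. We use a predicate $a_v$ for each $v\in V$, and let $X_v=a_va_v^-$. Listing each edge in one order only, define the polynomial of degree four

$$p=\sum_{v\in V}(1-X_v)^2+\sum_{uv\in E}X_uX_v-(n-k+1).$$

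Suppose that there is an independent set of size $k$. Give a constant $s$ one fresh $a_v$-successor for each $v$ in this set. Then $p(s,s)=-1$.

Suppose that there is no such set. Entries of $p$ with $s\ne t$ are non-negative by Lemma 1. For the entry at $(s,s)$, let $S=\{v\mid X_v(s,s)\ge1\}$, and let $m$ be the number of edges within $S$. Removing one endpoint of each of these edges leaves an independent set, so $|S|-m\le k-1$. The first sum is at least $n-|S|$, and the second is at least $m$. Hence $p(s,s)\ge0$, and $p$ is valid. Greater depths are obtained by padding. $\square$

**Proof of Theorem 4.**

**(Membership)** Suppose that $R_h(s,t)\in T_{\mathcal M}(\mathcal D)\setminus T_{\mathcal M'}(\mathcal D)$. Let $\beta$ be the threshold of $\mathcal M$, and let $B$ be the least common denominator of its tensor entries. Each non-zero coefficient of $p_{\mathcal M,h}$ is at least $B^{-L}$. Thus some set of at most $B^L|\beta|+1$ walks from $s$ to $t$, each of length at most $L$, already contributes more than $\beta$.

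Keep the facts on these walks, one fact containing $s$, and one containing $t$. Model $\mathcal M$ still predicts $R_h(s,t)$. Model $\mathcal M'$ still does not, since deleting facts cannot increase a score. This counterexample has exponential size, so it can be guessed and checked in exponential time.

**(Construction)** We reduce from the following NEXP-complete tiling problem (Börger et al., 1997, Section 6.1; see also Tobies, 2000). The input is a finite set of tiles $\Theta$, relations $H_1,H_2\subseteq\Theta^2$, and tiles $\tau_0,\dots,\tau_{n-1}$. We must assign a tile to each point of $(\mathbb Z/2^n\mathbb Z)^2$, placing $\tau_j$ at $(j,0)$ for $0\le j<n$. The tiles at any point and at its successor in direction $k$ must be related by $H_k$.

We use predicates $r,g_1,g_2$, a predicate for each tile, and predicates $b_{k,i,c}$ for $k\in\{1,2\}$, $0\le i<n$ and $c\in\{0,1\}$. The last of these says that bit $i$ of coordinate $k$ is $c$. The *families* are $\{g_1\}$, $\{g_2\}$, $\Theta$, and the sets $\{b_{k,i,0},b_{k,i,1}\}$; there are $f=2n+3$ of them. We write $\langle b\rangle=bb^-$, and $X_F=\sum_{b\in F}\langle b\rangle$ for a family $F$.

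Call a constant $v$ *regular* if row $v$ of each $X_F$ is $\mathbf e_v$. Then $v$ has exactly one outgoing fact from each family. Row $v$ of $\langle b\rangle$ is $\mathbf e_v$ for the predicate $b$ of that fact, and zero for the other members of the family. Thus $v$ has two coordinates, a tile, and exactly one $g_k$-successor for each $k$.

Let $W$ consist of the following words, for all $k$, $i$ and $c$:

- $\langle b_{3-k,i,c}\rangle\,g_k\,\langle b_{3-k,i,1-c}\rangle$;
- $\langle b_{k,j,0}\rangle\langle b_{k,i,c}\rangle\,g_k\,\langle b_{k,i,1-c}\rangle$ for each $j<i$;
- $\langle b_{k,0,1}\rangle\cdots\langle b_{k,i-1,1}\rangle\langle b_{k,i,c}\rangle\,g_k\,\langle b_{k,i,c}\rangle$;
- $\langle\tau\rangle\,g_k\,\langle\tau'\rangle$ for each $(\tau,\tau')\notin H_k$;
- for each $j<n$ and $\tau\ne\tau_j$, the product of $\langle\tau\rangle$ with the $2n$ words $\langle b\rangle$ for the bit predicates $b$ that spell the coordinates $(j,0)$.

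Let $S$ be a set of regular constants that is closed under $g_1$- and $g_2$-successors. No word of the first three kinds labels a walk between members of $S$ if and only if, on $S$, each $g_k$ increments coordinate $k$ modulo $2^n$ and preserves the other coordinate. In the same way, the last two kinds express the tiling conditions.

Let $J=4^n$ and $Z=1+2J(2J+f+2)$. Define

$$z=r\Big(\sum_F(1-X_F)^2+\sum_{w\in W}w\Big)r^-,\qquad p=1+2\,r\Big(2J+g_1+g_2+\sum_FX_F\Big)r^-,\qquad p'=p+z .$$

By Lemma 1, $z$ is valid. Its negative terms $-2rX_Fr^-$ cancel in $p'$, so both $p$ and $p'$ have non-negative coefficients. We show that a tiling exists if and only if some dataset has constants $s,t$ with

$$p(s,t)\ge Z\ge p'(s,t).\tag{5}$$

**(From Tilings to Datasets)** Take the points of the torus with their $g_1$- and $g_2$-facts. Give each point fresh successors for its bits and its tile. Add a fresh constant $s$ and a fact $r(s,v)$ for each point $v$. All points are regular, and no word in $W$ labels a walk between them. Hence $z(s,s)=0$, and $p(s,s)=1+2(2J^2+2J+fJ)=Z$.

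**(From Datasets to Tilings)** Assume (5). As $z$ is valid, we have $z(s,t)=0$ and $p(s,t)=Z$. Since $Z$ is odd, the empty word contributes to $p(s,t)$, and so $s=t$.

Let $S$ be the set of $r$-successors of $s$. From $z(s,s)=0$, all members of $S$ are regular, and no word in $W$ labels a walk between them. Let $\gamma$ be the number of $g_1$- and $g_2$-facts within $S$. By regularity, $0\le\gamma\le2|S|$, and $p(s,s)=Z$ becomes

$$(2J+f)\,|S|+\gamma=(2J+f)\,J+2J .$$

The left-hand side is too large if $|S|>J$, and too small if $|S|<J$. Therefore $|S|=J$ and $\gamma=2J$, so $S$ is closed under $g_1$- and $g_2$-successors. Since these increment the coordinates, all $J$ points of the torus occur as coordinates of members of $S$. Each occurs exactly once because $|S|=J$. The tiles of the members of $S$ thus form a tiling.

**(Models)** As in Section 2, construct models $\mathcal M$ and $\mathcal M'$ with polynomials $c\,p/(Z-1)$ and $c\,p'/Z$ for a suitable $c>0$. Give both the threshold $c$. Since $p$ takes integer values, (5) holds exactly when $\mathcal M$ predicts the facts $R_h(s,t)$ and $\mathcal M'$ does not. There are polynomially many words, and all numbers have polynomially many bits, so the reduction runs in polynomial time. $\square$

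**Proof of Theorem 5.** We represent numbers by counts of facts, following Ioannidis & Ramakrishnan (1995). We add a term that neutralises unintended datasets, in the spirit of Jayram et al. (2006).

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there are fixed $k$ and $d$ for which it is undecidable whether an integer polynomial $Q(x_1,\dots,x_k)$ of degree at most $d$ has a zero in $\mathbb N^k$. Let $P=x_0(Q^2-1)$. Then $P(\mathbf 0)=0$, and $P$ takes a negative value on $\mathbb N^{k+1}$ if and only if $Q$ has such a zero. Write $P=P_+-P_-$, where both polynomials have non-negative coefficients.

We use predicates $a_0,\dots,a_k$, and let $X_i=a_ia_i^-$. Obtain $p_+$ and $p_-$ from $P_+$ and $P_-$ by replacing each $x_i$ with $X_i$, ordering the factors of each monomial arbitrarily. Define

$$y=\sum_{i=0}^k(X_i-a_i),\qquad p=p_+-p_-+p_-\,y .$$

The degree of $p$ is at most $4d+4$.

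Call a constant $v$ *private* if, for each $i$, no $a_i$-successor of $v$ has another $a_i$-predecessor. The sum of row $v$ of $y$ is

$$\sum_{i=0}^k\ \sum_{u:\ a_i(v,u)\in\mathcal D}\Big(\big|\{v'\mid a_i(v',u)\in\mathcal D\}\big|-1\Big).$$

This is zero if $v$ is private, and at least one otherwise. We now consider the sum of row $s$ of $p$.

*Case 1.* Constant $s$ is private. Let $n_i$ be its number of $a_i$-successors. Row $s$ of $X_i$ is $n_i\mathbf e_s$. Hence row $s$ of $p_-y$ sums to zero, and row $s$ of $p$ sums to $P(n_0,\dots,n_k)$.

*Case 2.* Constant $s$ is not private. If $X_i(v,v')>0$ and $v\ne v'$, then neither $v$ nor $v'$ is private. Hence no constant $v$ with $p_-(s,v)>0$ is private. The sum of row $s$ of $p_-y$ is then at least that of $p_-$, so row $s$ of $p$ has a non-negative sum.

If $Q$ has no zero, the two cases show that all row sums of $p$ are non-negative on every dataset, and so is their total.

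If $Q$ has a zero, choose $n_0,\dots,n_k$ with $P(n_0,\dots,n_k)<0$, and give a constant $s$ exactly $n_i$ fresh $a_i$-successors for each $i$. This dataset is non-empty, and all its constants are private. The row sum is negative at $s$, and equal to $P(\mathbf 0)=0$ at every other constant. The total is therefore negative too.

Finally, we turn the negative and positive parts of $p$ into models $\mathcal M$ and $\mathcal M'$ as in Section 2, with $\delta=k+1$ and $L=4d+4$. Each property in the theorem then holds if and only if $Q$ has no zero in $\mathbb N^k$. $\square$
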